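# Verification for Timed Pushdown Automata with Deadlines: The Exact Decidability Border

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the verification of timed pushdown automata against one-clock timed automata and Metric Temporal Logic, over finite timed words in the pointwise semantics. Quaas proved this problem undecidable even if the stack is a counter without zero test. We impose a *deadline* $D$: the stack may not stay non-empty for more than $D$ time units. Finite deadlines and all timing constants are integers. Neither the stack height nor the duration of a run is bounded. For every $D$ and every regular, prefix-closed set $K$ of permitted stack contents, we determine whether verification is decidable. It is decidable exactly if $D\le2$, or $D=3$ and $K$ has polynomial growth, or $D$ is finite and $K$ has a bounded number of words of each length, or $K$ is finite. For timed counter nets of any dimension, every finite deadline for emptying all counters together gives decidability.

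## 1. Introduction

The *timed automata* of Alur and Dill [2] are the standard model of real-time systems. Their language inclusion problem is undecidable, so an arbitrary timed automaton cannot serve as a specification. Ouaknine and Worrell found two large classes of specifications that can be verified over finite timed words: timed automata with one clock [18] and formulas of Metric Temporal Logic (MTL) [19]. Both are subsumed by one-clock alternating timed automata [13, 19].

Programs with procedure calls need a stack. Timed pushdown automata go back to Bouajjani, Echahed and Robbana [5], and their reachability relations are well understood [10]. Emmi and Majumdar [11] stated that their inclusion in one-clock timed automata is decidable. Chadha and Viswanathan [8] noticed a flaw in the proof, and Quaas [20] refuted the statement. She showed that inclusion and MTL model checking are undecidable already for a counter without zero test. Her paper sets the goal of finding subclasses of timed pushdown automata for which these problems can be solved. The positive results that we know for systems with an unbounded stack restrict the specification, for example to event-clock formalisms [7, 24]. They cover neither all one-clock timed automata nor all of MTL.

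In this paper we keep both specification languages in full, and we require that *calls have deadlines*: no symbol stays on the stack for more than $D$ time units. Runs may still be arbitrarily long and the recursion arbitrarily deep. We classify the resulting problems completely, by the deadline and by the shape of the recursion. With all constants integers, and for finite timed words, we obtain the following.

- For an arbitrary stack, the statement of Emmi and Majumdar is true for deadline 2 and false for deadline 3.
- If the stack contents are confined to a regular set with polynomially many words of each length, verification is decidable for deadline 3.
- For a finite deadline of 4 or more, it is decidable exactly if the number of words of each length is bounded. This case includes one-counter automata with zero tests.

We also prove decidability for timed counter nets of any dimension under any finite deadline.

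The three algorithms rest on different results: the regular Post embedding theorem of Chambart and Schnoebelen [9], Parikh's theorem, and the decidability of Petri net reachability [16]. Several other ingredients come from earlier work. The well-quasi-order on configurations is that of [18, 19]. Treating a time unit as one pass over a channel, and simulating boundedly many passes in parallel, follows [1, 6, 17]. Cutting runs where a store is empty appears in [8], and subword closures are used for communicating pushdown systems in [3]. Our undecidability proofs use Quaas's idea of excluding insertion errors by comparing two lengths.

## 2. Timed Automata with Data Structures and Deadlines

We write $w\le w'$ if $w$ is a scattered subword of $w'$, and $w^R$ for the reversal of $w$. A *timed word* is a non-empty finite sequence $(a_1,t_1)\dots(a_n,t_n)$ of letters and real numbers with $0\le t_1\le\dots\le t_n$. A *guard* over a finite set $X$ of clocks is a conjunction of comparisons $x\sim k$, where $x\in X$, $k\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

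**Systems.** We consider two kinds of *store*.

- A *stack* is a word over a finite alphabet $\Gamma$, with its top at the right end. Its operations are $noop$, $push(\gamma)$, $pop(\gamma)$ and the test $empty?$.
- A *counter vector* is an element of $\mathbb N^d$. Its operations are the addition of a vector from $\{-1,0,1\}^d$ and the test $empty?$, which succeeds if all counters are zero.

An operation that cannot be carried out blocks.

A system $\mathcal A$ has finitely many locations, some initial and some accepting, a finite set $X$ of clocks, and finitely many edges $(\ell,a,\phi,op,\lambda,\ell')$. A run starts in an initial location, with all clocks zero and an empty store. To read $(a,t)$, the system waits until time $t$ and takes an $a$-edge whose guard $\phi$ holds. It applies $op$ and resets the clocks in $\lambda\subseteq X$. A run is accepting if it ends in an accepting location, and this defines $L(\mathcal A)$.

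With a stack, $\mathcal A$ is a *timed pushdown automaton*. With a counter vector, it is a *timed counter net with emptiness test*. The latter class contains both the timed counter nets and the timed one-counter automata of [20].

**Deadlines.** Let $D\in\{1,2,\dots\}\cup\{\infty\}$. Consider a run whose $i$-th edge is taken at time $t_i$ and produces the store $s_i$. The run *meets the deadline* $D$ if
$$t_j-t_i\le D\quad\text{whenever } i<j \text{ and } s_i,\dots,s_{j-1}\text{ are all non-empty.}$$
We write $L_D(\mathcal A)$ for the set of words with an accepting run that meets $D$.

**Stack disciplines.** A *discipline* is a non-empty, regular, prefix-closed set $K\subseteq\Gamma^*$. We write $L_{K,D}(\mathcal A)$ for the set of words with an accepting run that meets $D$ and has all its stack contents in $K$. We call $K$ *polynomial* if its number of words of length $n$ is bounded by a polynomial in $n$. We call it *slender* if this number is bounded by a constant.

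**Example 2.1.** Read stack symbols as call sites. A procedure with one recursive call site gives the slender discipline $a^*$. If it also calls a second procedure of this kind, we get $a^*b^*$, which is polynomial but not slender. Two recursive call sites in one procedure give $\{a,b\}^*$, which is not polynomial.

We represent $K$ by a partial deterministic automaton $H$ in which all states are reachable and accepting, and no transition enters the initial state. The following criteria are standard [23].

**Fact 2.2.** *$K$ is polynomial if and only if every strongly connected component of $H$ that contains a cycle consists of one simple cycle. In that case one can compute words $z_1,\dots,z_k$ with $K\subseteq z_1^*\cdots z_k^*$. Further, $K$ is slender if and only if it is polynomial and no path of $H$ meets two different such components.*

**Specifications.** MTL formulas are built from $\mathtt{true}$ and letters by Boolean connectives and the modalities $\mathsf U_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The formula $\varphi\,\mathsf U_I\,\psi$ holds at position $i$ if $\psi$ holds at some $j>i$ with $t_j-t_i\in I$, and $\varphi$ holds strictly between $i$ and $j$. Formulas are evaluated at the first position. We write $\Diamond_I\psi$ for $\mathtt{true}\,\mathsf U_I\,\psi$.

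A *one-clock alternating timed automaton* is a tuple $\mathcal C=(Q,q_0,F,\delta)$. Each $\delta(q,a)$ is a positive Boolean combination of atoms $q'$, $x.q'$ and $x\sim k$, with $q'\in Q$ and $k\in\mathbb N$. For $S,R\subseteq Q$ and $v\ge0$, the triple $(S,R,v)$ satisfies these atoms if $q'\in S$, $q'\in R$ and $v\sim k$, respectively.

A configuration is a finite set of pairs $(q,v)$, initially $\{(q_0,0)\}$. Delays increase all values $v$. To read $a$, one chooses $R\subseteq Q$ and replaces each pair $(q,v)$ by $S\times\{v\}$, for some $S$ with $(S,R,v)\models\delta(q,a)$. Then one adds $R\times\{0\}$. A configuration is accepting if all its locations lie in $F$. We do not require $S$ and $R$ to be minimal, which does not affect the language.

A *specification* is a one-clock timed automaton, a one-clock alternating timed automaton, or an MTL formula.

**Fact 2.3** ([13, 19]). *From a specification one can compute a one-clock alternating timed automaton that accepts exactly the timed words violating it.*

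## 3. Main Results

The *verification problem for $K$ and $D$* is the following: given a timed pushdown automaton $\mathcal A$ and a specification, does every word of $L_{K,D}(\mathcal A)$ satisfy the specification? The number of clocks of $\mathcal A$ is arbitrary.

**Theorem 3.1.** *Let $K$ be a discipline and $D\in\{1,2,\dots\}\cup\{\infty\}$. The verification problem for $K$ and $D$ is decidable if and only if one of the following holds:*

*(a) $D\le2$;*

*(b) $D=3$ and $K$ is polynomial;*

*(c) $D<\infty$ and $K$ is slender;*

*(d) $K$ is finite.*

*The algorithms are uniform in $K$ and $D$. In all other cases, both inclusion in one-clock timed automata and MTL model checking are undecidable, even for systems all of whose runs respect $K$ and $D$.*

| Discipline | $D\le2$ | $D=3$ | $4\le D<\infty$ | $D=\infty$ |
|---|---|---|---|---|
| finite | decidable | decidable | decidable | decidable |
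| infinite and slender | **decidable** | **decidable** | **decidable** | undecidable |
| polynomial, not slender | **decidable** | **decidable** | **undecidable** | undecidable |
| not polynomial | **decidable** | **undecidable** | **undecidable** | undecidable |

The first row follows from [19]: a finite stack can be kept in the locations, and a deadline can then be checked by a clock. The undecidable entries of the last column follow from [20]. The entries in bold are new.

Case (c) is a consequence of a result on counters. Here $\mathbf F_{\omega^\omega}$ is the hyper-Ackermannian complexity class of [21].

**Theorem 3.2.** *Given a timed counter net with emptiness test $\mathcal A$, a finite deadline $D$ and a specification, it is decidable whether every word of $L_D(\mathcal A)$ satisfies the specification. The problem is $\mathbf F_{\omega^\omega}$-complete.*

Without counters the problem is complete for the same class [21].

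We note two consequences of Theorem 3.1. The second gives a partial answer to the question in [20] for a decidable logic that refers to both time and a data structure.

**Corollary 3.3.**

1. *For finite $D$, the classification remains true if only timed words with all timestamps in $[0,D]$ are considered.*
2. *The classification remains true for MTL interpreted over runs and extended with atoms "the current stack content lies in $P$", for regular sets $P$.*

*Proof.* (1) An additional clock enforces the time bound. The undecidable instances of Sections 4.2 and 4.3 respect this bound.

(2) We use the standard encoding of regular valuations [12]. Take the product of $H$ with complete deterministic automata for the sets $P$. Replace each stack symbol by the transition of the product that reads it, and keep the current product state in the location. The truth values of the new atoms can now be written into the input letters. The new discipline has as many words of each length as $K$. ∎

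Section 4 proves the negative part of Theorem 3.1. Section 5 proves (a) and (b). Section 6 proves Theorem 3.2 and (c).

## 4. Undecidability Results

### 4.1. Copying a Word from One Time Unit to the Next

An *$n$-track automaton* over $\Delta$ is an ordinary pushdown automaton with $\varepsilon$-moves, one initial state and one stack operation per transition. It accepts, by final state, a subset of $(\Delta\times\{1\})^*\cdots(\Delta\times\{n\})^*$. We write its words as tuples $(w_1,\dots,w_n)$ of words over $\Delta$.

**Lemma 4.1.** *Let $\mathcal P$ be an $n$-track automaton whose stack contents always lie in $K$, and whose accepted tuples satisfy $|w_n|\le|w_1|$. One can compute a timed pushdown automaton $\mathcal A$ and an MTL formula $\varphi$, together with an equivalent one-clock timed automaton, such that:*

1. *all runs of $\mathcal A$ respect $K$ and take place within $[0,n]$;*
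2. *some word of $L(\mathcal A)$ violates $\varphi$ if and only if $\mathcal P$ accepts a tuple of the form $(w,\dots,w)$.*

*Proof.* We may assume that every accepting run of $\mathcal P$ starts with an $\varepsilon$-move. The letters of $\mathcal A$ are the transitions of $\mathcal P$, and $\mathcal A$ executes each transition that it reads. It has one clock, which is never reset and must be at most $n$ on every edge. This gives (1). Note that $\mathcal A$ is deterministic and that each letter determines the stack operation.

Let $\langle a,j\rangle$ be the disjunction of the transitions that read $(a,j)$. Put
$$\varphi=\Diamond_{[0,\infty)}\Big(\Diamond_{[0,0]}\mathtt{true}\ \vee\bigvee_{a\in\Delta,\ j<n}\big(\langle a,j\rangle\wedge\neg\Diamond_{[1,1]}\langle a,j+1\rangle\big)\Big).$$
An equivalent timed automaton guesses a position after the first and a disjunct, and resets its clock at that position. For the first disjunct it checks that the next letter comes at clock value 0. For the others it checks that no later letter of $\langle a,j+1\rangle$ comes at clock value 1.

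Suppose that a word of $L(\mathcal A)$ violates $\varphi$. Its timestamps after the first are pairwise distinct. Shifting by one time unit therefore embeds track $j$ into track $j+1$. So $w_1\le\dots\le w_n$. Since $|w_n|\le|w_1|$, all tracks are equal.

Conversely, take an accepting run on $(w,\dots,w)$. Execute the transition that reads the $i$-th letter of track $j$ at time $j-1+i/(|w|+1)$. Place the $\varepsilon$-moves in their order at further distinct times in $[0,n]$. The resulting timed word lies in $L(\mathcal A)$ and violates $\varphi$. ∎

We reduce from the halting problem for two-counter machines. Given a machine, let $L_i$, for $i=1,2$, be the set of instruction sequences that lead from the initial to the halting control state and treat counter $i$ correctly. Each $L_i$ is accepted using one counter with zero tests. The machine halts if and only if $L_1\cap L_2\ne\emptyset$.

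### 4.2. Deadline Three

**Proposition 4.2.** *If $K$ is not polynomial and $D\ge3$, the verification problem is undecidable.*

*Proof.* Let $\#$ be a new letter. The 3-track automaton $\mathcal P$ pushes a bottom marker, the word $w_1$ and a second marker. Using the stack above the second marker, it checks that $w_2$ lies in the context-free language $L_1\#L_2^R$. It then removes everything above $w_1$, and checks $w_3=w_1^R$ by popping.

Accepted tuples satisfy $|w_3|=|w_1|$. A tuple $(w,w,w)$ is accepted exactly if $w$ is a palindrome in $L_1\#L_2^R$. This means that $w=y\#y^R$ with $y\in L_1\cap L_2$.

It remains to respect $K$. By Fact 2.2, some state of $H$ has two outgoing transitions inside its component. Hence $u\{v,x\}^*\subseteq K$ for some $u$ and some non-empty words $v,x$ with different first letters. The words $vx$ and $xv$ are distinct and equally long. Let $\mathcal P$ first push $u$, and encode its stack symbols by distinct words of a common length from $\{vx,xv\}^*$. These words are pushed and popped by $\varepsilon$-moves. As $K$ is prefix-closed, all stack contents lie in $K$, and Lemma 4.1 applies. ∎

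### 4.3. Deadline Four

**Proposition 4.3.** *If $K$ is not slender and $D\ge4$, the verification problem is undecidable.*

*Proof.* We first find $u$ and non-empty words $v,x,y$ such that $uv^*xy^*\subseteq K$ and $v,x$ have different first letters. If $K$ is not polynomial, take the words of the previous proof and $y=x$. Otherwise some path of $H$ leads from one cycle to another. Let $u$ lead to the state at which this path leaves the first cycle, and let $v$ label that cycle. Let $x$ lead on to the second cycle, and let $y$ label it.

We use $uv^kxy^m$ to store an outer counter $k$ and an inner counter $m$. We claim that $m$ can be tested for zero.

There is a largest $j\ge0$ such that $y^j$ is a suffix of the left-infinite word $\cdots vvx$. Otherwise the bi-infinite word $\cdots vv\,x\,yy\cdots$ would have period $|y|$. It has period $|v|$ on a left-infinite part, so it would have period $|v|$ everywhere. Then $v$ and $x$ would begin with the same letter, which is false.

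Append copies of $v$ to $u$, of total length at least $(j+1)|y|$. Now $uv^kxy^m$ ends in $y^{j+1}$ if and only if $m\ge1$. This is tested by popping $(j+1)|y|$ symbols and pushing them back, which proves the claim.

The 4-track automaton $\mathcal P$ works as follows.

1. It pushes $u$, then one copy of $v$ for each letter of $w_1$, and then $x$.
2. It checks $w_2\in L_1$ with the inner counter, and returns that counter to zero.
3. It checks $w_3\in L_2$ in the same way, returns the counter to zero, and pops $x$.
4. It pops $|v|$ symbols for each letter of $w_4$, pops $|u|$ further symbols, and accepts.

The last stage succeeds exactly if $|w_4|\le|w_1|$. A tuple $(w,w,w,w)$ is accepted exactly if $w\in L_1\cap L_2$. Lemma 4.1 applies. ∎

### 4.4. No Deadline

**Proposition 4.4.** *If $K$ is infinite and $D=\infty$, the verification problem is undecidable.*

*Proof.* By [20], inclusion in one-clock timed automata and MTL model checking are undecidable for one-counter nets without zero tests. We simulate such a net within $K$.

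The set $K$ contains all prefixes of some infinite word $uv^\omega$. By shortening $u$ and rotating $v$, we may assume that $u$ is empty or that $u$ and $v$ end in different letters. Represent the counter value $n$ by the prefix of length $n$. Keep in the location the corresponding state of the lasso-shaped automaton for $uv^\omega$. This state determines the symbol to be pushed. The transitions entering any state have distinct labels, so the state can also be updated after a pop. ∎

Propositions 4.2 to 4.4 cover all pairs $(K,D)$ outside (a) to (d).

## 5. Decidability Results

Fix a system $\mathcal A$ and a finite deadline $D$. Let $\mathcal C=(Q,q_0,F,\delta)$ accept the violations of the specification. Sections 5.1 to 5.3 apply to both kinds of store. We begin with two modifications.

First, we add a letter $\natural$, with $\delta(q,\natural)=\mathtt{true}$ for $q\in F$ and $\delta(q,\natural)=\mathtt{false}$ otherwise. After entering an accepting location by an old edge, $\mathcal A$ may read $\natural$ and move to a new *target* location. There it may go on reading $\natural$ while popping symbols or decrementing counters. An additional clock forces all $\natural$-edges to be taken without delay.

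Second, if the store is a stack, we keep the current state of $H$ in the location and replace each stack symbol by the transition of $H$ that reads it. This disables the pushes that would leave $K$. The discipline becomes the set of paths of $H$ from its initial state. It has as many words of each length as before, and we still call it $K$. All copies of the target location are targets.

### 5.1. Joint Configurations

Let $Y$ be the disjoint union of $X$ and $Q$. Let $c$ be the largest constant in the guards of $\mathcal A$ and in $\mathcal C$. A *token* is a pair $(y,v)\in Y\times\mathbb R_{\ge0}$, and its *record* is $(y,\min(\lfloor v\rfloor,c+1))$.

A *configuration* $g=(\ell,s,G)$ consists of a location, a store, and a finite set of tokens with exactly one token for each clock in $X$. It is *idle* if $s$ is empty. It is *initial* if it is idle, $\ell$ is initial, and $G=(X\cup\{q_0\})\times\{0\}$.

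An *event* is a pair $\alpha=(e,R)$ of an edge $e=(\ell,a,\phi,op,\lambda,\ell')$ and a set $R\subseteq Q$. It gives each token a family $N_\alpha(y,v)$ of *successor sets*.

- For $y\in Q$, these are the sets $S\subseteq Q$ with $(S,R,v)\models\delta(y,a)$.
- For $y\in X$, there is no successor set if $v$ violates a comparison on $y$ in $\phi$. Otherwise the only one is $\emptyset$ if $y\in\lambda$, and $\{y\}$ if not.

The event moves from $\ell$ to $\ell'$ and applies $op$. It replaces each token $(y,v)$ by $S\times\{v\}$ for some $S\in N_\alpha(y,v)$, and adds $(\lambda\cup R)\times\{0\}$. We use the following property.

> $(\ast)$ The family $N_\alpha(y,v)$ is closed under binary unions. It depends only on $\alpha$, on the record of $(y,v)$, and on whether $v$ is an integer.

A *joint run* is a finite sequence of delays and events. The specification is violated if and only if some joint run that meets the deadline leads from an initial configuration to an idle configuration with a target location.

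The *code* of $g$ is the word
$$\mathrm{code}(g)=(\ell,b_0)\,b_1\cdots b_m.$$
Here $b_0$ is the set of records of the tokens with integer values. The other tokens are grouped by fractional part, and $b_1,\dots,b_m$ are the sets of records of these groups, in order of *decreasing* fractional part. The codes form a regular language over a finite alphabet $\Theta$. They do not mention the store.

**Example 5.1.** Let $c=1$ and $G=\{(x,1),(q,0.7),(q',3.7),(q,0.2)\}$. The code is $(\ell,\{(x,1)\})\ \{(q,0),(q',2)\}\ \{(q,0)\}$.

Put $(\ell,b_0)b_1\cdots b_m\sqsubseteq(\ell',b_0')b_1'\cdots b_n'$ if $\ell=\ell'$, $b_0\subseteq b'_0$, and there are $1\le i_1<\dots<i_m\le n$ with $b_j\subseteq b'_{i_j}$ for all $j$. For codes, $w\le w'$ implies $w\sqsubseteq w'$. So $\sqsubseteq$ is a well-quasi-order by Higman's lemma. The next lemma is the usual compatibility property [18, 19], with attention to durations.

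**Lemma 5.2.** *Let $g_1$ and $g_1'$ have the same store, and let $\mathrm{code}(g_1)\sqsubseteq\mathrm{code}(g_1')$. For every joint run from $g_1'$ to $g_2'$, there is a joint run with the same events from $g_1$ to some $g_2$ with $\mathrm{code}(g_2)\sqsubseteq\mathrm{code}(g_2')$. The two durations have the same floor and the same ceiling.*

*Proof.* Choose an increasing bijection $\pi$ of $\mathbb R$ with $\pi(0)=0$ and $\pi(t+1)=\pi(t)+1$. We also require $\pi(-f')=-f$ whenever the embedding sends the group of $g_1$ with fractional part $f$ to the group of $g_1'$ with fractional part $f'$. This is possible because the embedding preserves order.

We replay the run from $g_1$, doing at time $\pi(t)$ what the original does at time $t$. Say that a token $(y,v)$ of the replay at time $\pi(t)$ *follows* a token $(y,v')$ of the original at time $t$ if they have the same record and
$$\pi(t)-v\equiv\pi(t-v')\pmod 1.$$

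Initially, every token of the replay follows some token. A token and its follower take integer values at corresponding times, so delays preserve the relation. At an event, let each token choose the same successor set as a token that it follows. This is allowed by $(\ast)$. The new tokens of the replay follow those of the original. So every token of the replay always follows some token.

Finally, if $(y,v)$ follows $(y,v')$ and $v'$ has fractional part $f'$, then $v$ has fractional part $\pi(t)-\pi(t-f')$. This is a strictly increasing function of $f'$ that vanishes at 0. Hence $\mathrm{code}(g_2)\sqsubseteq\mathrm{code}(g_2')$. The claim on durations holds because $\pi$ fixes the integers. ∎

### 5.2. One Time Unit

A *step* is a joint run of duration at most 1 without $empty?$. It is *full* if its duration is 1. We describe steps by words
$$p=[\ell,\ell',b_0,b_0']\ \sigma_0\ [b_1,b_1']\ \sigma_1\cdots[b_k,b_k']\ \sigma_k\ [\,]\ \sigma_{k+1}\qquad(k\ge0).$$
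Each bracket is one letter. The $b_i$ and $b_i'$ are possibly empty sets of records, and the $\sigma_j$ are sequences of events. The brackets are numbered from $0$ to $k+1$. Exactly one of them is marked, and we call its number $h$.

The intention is that bracket $j$ stands for an instant at which the events $\sigma_j$ happen, and that the step ends at instant $h$. Define
$$\mathrm{in}(p)=(\ell,b_0)\,b_1\cdots b_k,\qquad \mathrm{out}(p)=(\ell',b_h')\,b_{h+1}'\cdots b_{h+k}'.$$
Indices are taken modulo $k+1$, and letters $\emptyset$ are deleted. Let $\mathrm{ops}(p)$ be the sequence of store operations of the events in $p$.

We call $p$ a *protocol* if it satisfies two conditions.

**(P1)** The word $\mathrm{in}(p)$ is a code, and $\sigma_j$ is empty for $j>h$. The edges of the events form a path from $\ell$ to $\ell'$ without $empty?$.

**(P2)** For each $i\in\{0,\dots,k\}$, the following procedure can transform $b_i$ into $b_i'$. It goes through $j=0,\dots,h$, and calls $j$ *integral* if $j\equiv i \pmod{k+1}$.

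- If $j$ is integral and $j>0$, it replaces each record $(y,m)$ by $(y,\min(m+1,c+1))$.
- It then processes the events of $\sigma_j$ in order. For each event it replaces every record $(y,m)$ by $S\times\{m\}$ for some successor set $S$, where values count as integers exactly if $j$ is integral. If $j$ is integral, it also adds the records $(\lambda\cup R)\times\{0\}$ of that event.

A protocol is *full* if $h=k+1$. The maps $\mathrm{in}$ and $\mathrm{ops}$ are given by morphisms. So is $\mathrm{out}$ on full protocols.

**Lemma 5.3.**

1. *The protocols form an effectively regular language. So do the protocols with $\mathrm{out}(p)\in T$, for any regular $T$.*
2. *Every step from $g$ to $g'$ has a protocol $p$ with the same events, with $\mathrm{in}(p)=\mathrm{code}(g)$ and $\mathrm{out}(p)=\mathrm{code}(g')$.*
3. *Let $p$ be a protocol with $\mathrm{in}(p)=\mathrm{code}(g)$, such that $\mathrm{ops}(p)$ can be executed on the store of $g$. Then there is a step from $g$, with the events of $p$, to a configuration with code $\mathrm{out}(p)$.*

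*In (2) and (3), the step is full if and only if the protocol is.*

*Proof.* (1) Condition (P1) is regular. If bracket $i$ is singled out, a finite automaton can check (P2) for this $i$. It guesses $b_i$ and $b_i'$, runs the procedure, and confirms the guess at bracket $i$. Universal quantification over a position preserves regularity. The word $\mathrm{out}(p)$ is read cyclically from the marked bracket. To check that it lies in $T$, guess the state of an automaton for $T$ at the point where the reading wraps around.

(2) Choose $0=\tau_0<\dots<\tau_{k+1}=1$ so that these numbers include the duration $\tau_h$ of the step and all event times. They should also include every $\tau\in[0,1]$ such that $v+\tau$ is an integer for some token $(y,v)$ of $g$. Let $\sigma_j$ list the events at time $\tau_j$.

A token with value $v$ at time $t$ has *phase* $i\in\{0,\dots,k\}$ if $t-v\equiv\tau_i\pmod 1$. Every token of the step has a phase. It keeps this phase during delays and passes it on to its successors. The tokens of phase $i$ have integer values exactly at the times $\tau_j$ with $j\equiv i\pmod{k+1}$. New tokens of phase $i$ arise only at those times.

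Let $b_i$ and $b_i'$ be the sets of records of phase $i$ at the start and at the end. These sets evolve as in (P2). If several tokens of one phase share a record, we use the union of their successor sets, which $(\ast)$ permits. Ordering the phases by fractional part at times $0$ and $\tau_h$ gives $\mathrm{in}(p)$ and $\mathrm{out}(p)$.

(3) Put $\tau_0=0$ and $\tau_{k+1}=1$. For $i\ge1$ with $b_i\ne\emptyset$, put $\tau_i=1-f$, where $f$ is the fractional part of the corresponding group of $g$. Choose the remaining $\tau_i$ so that the sequence is strictly increasing. Execute $\sigma_j$ at time $\tau_j$, and stop at time $\tau_h$. Let each token choose the successor set that the procedure for its phase chooses for its record. By $(\ast)$ this is a step, and the records of each phase evolve as in (P2). ∎

### 5.3. Rounds

A *round* is a joint run between idle configurations that either is a single $empty?$ event, or has duration at most $D$ and contains no $empty?$.

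A concatenation of rounds meets the deadline. Conversely, take a joint run between idle configurations that meets the deadline. Cut it before each event that makes the store non-empty and after each event that empties it. The pieces in which the store is in use are rounds. Each remaining event is a round by itself, and the remaining delays can be split into rounds.

Call an idle configuration *reachable* if it can be reached from an initial one by rounds. We must decide whether some reachable configuration has a target location.

The *$n$-step problem* has two inputs. The first is a code $u$, assumed to have the location of some reachable configuration. The second is a regular set $T$ of codes that is downward closed under $\sqsubseteq$. The question is whether there are protocols $p_1,\dots,p_n$, of which the first $n-1$ are full, such that
$$\mathrm{in}(p_1)=u,\qquad \mathrm{out}(p_j)=\mathrm{in}(p_{j+1})\ \ (j<n),\qquad \mathrm{out}(p_n)\in T,$$
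and $\mathrm{ops}(p_1)\cdots\mathrm{ops}(p_n)$ leads from the empty store to the empty store. For a stack, the assumption on $u$ ensures that all intermediate contents lie in $K$.

**Lemma 5.4.** *If the $n$-step problem is decidable for $n=1,\dots,D$, then so is the verification problem.*

*Proof.* We maintain a finite set $U$ of codes, starting with the codes of the initial configurations. For each $u\in U$, fix an idle configuration $g_u$ with code $u$ and rational values. Let $T$ be the set of codes $w$ such that no $u\in U$ satisfies $u\sqsubseteq w$. This set is regular and downward closed. As long as some $g_u$ has a round to a configuration with code in $T$, we add one such code to $U$ and update $T$.

This is effective. The rounds that consist of one $empty?$ event can be listed. Every other round splits into $n\le D$ steps, of which the first $n-1$ are full. By Lemma 5.3, the existence of such a round is an $n$-step problem. If the answer is positive, suitable protocols are found by enumeration.

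No added code is above an earlier one, so the procedure terminates. By Lemma 5.2 and induction on the additions, each $u\in U$ is above the code of a reachable configuration. In particular, it meets the assumption of the $n$-step problem.

On termination, every reachable configuration has a code above some element of $U$. Indeed, let $u\sqsubseteq\mathrm{code}(g)$ with $u\in U$, and let a round lead from $g$ to $g'$. Lemma 5.2 gives a round from $g_u$ to some $g''$ with $\mathrm{code}(g'')\sqsubseteq\mathrm{code}(g')$. Since $\mathrm{code}(g'')\notin T$, the claim follows by induction on the number of rounds.

Comparable codes have the same location. So a target location is reachable if and only if one occurs in $U$. ∎

### 5.4. The First and the Last Step

For the rest of Section 5 the store is a stack. Call a sequence of operations *balanced* if it leads from the empty stack to the empty stack. The 1-step problem is the non-emptiness problem for a context-free language, so it is decidable.

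For larger $n$, define two relations between stack contents and codes.

- $(s,w)\in\mathit{First}$ if there is a full protocol $p$ with $\mathrm{in}(p)=u$ and $\mathrm{out}(p)=w$ whose operations lead from $\varepsilon$ to $s$.
- $(s,w)\in\mathit{Last}$ if there is a protocol $p$ with $\mathrm{in}(p)=w$ and $\mathrm{out}(p)\in T$ whose operations lead from $s$ to $\varepsilon$.

Let $\mathit{First}^{\uparrow}$ be the closure of $\mathit{First}$ under replacing $w$ by a superword in $\Theta^*$. Let $\mathit{Last}^{\downarrow}$ be the closure of $\mathit{Last}$ under replacing $w$ by a subword. In both cases the stack content is kept exactly.

A relation is *rational* if it is accepted by a finite transducer. Rational relations are effectively closed under inverse, composition, and reversal of both components [4].

**Lemma 5.5.** *The relations $\mathit{First}^{\uparrow}$ and $\{(s^R,w):(s,w)\in\mathit{Last}^{\downarrow}\}$ are effectively rational.*

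*Proof.* Take a finite automaton for the full protocols with $\mathrm{in}(p)=u$. For states $q,q'$, consider the words that lead from $q$ to $q'$ and have balanced operations. Let $W_{q,q'}$ be their image under the morphism $\mathrm{out}$. This language is context-free.

A sequence of operations leads from $\varepsilon$ to $\gamma_1\cdots\gamma_m$ exactly if it has the form
$$\beta_0\ push(\gamma_1)\ \beta_1\cdots push(\gamma_m)\ \beta_m$$
with all $\beta_i$ balanced. The morphism $\mathrm{out}$ erases events. Hence $(\gamma_1\cdots\gamma_m,w)\in\mathit{First}$ if and only if
$$w\in W_{q_0,q_0'}\cdots W_{q_m,q_m'}$$
for some states such that $q_0$ is initial, $q_m'$ is accepting, and an event that pushes $\gamma_i$ leads from $q_{i-1}'$ to $q_i$.

The superword closure and the subword closure of a context-free language are effectively regular [14]. Both closures commute with concatenation. Replacing each $W_{q,q'}$ by a finite automaton for its superword closure therefore gives a transducer for $\mathit{First}^{\uparrow}$.

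For $\mathit{Last}^{\downarrow}$, start from an automaton for the protocols with $\mathrm{out}(p)\in T$. Use the morphism $\mathrm{in}$, subword closures, and the factorisation $\beta_0\,pop(\gamma_m)\,\beta_1\cdots pop(\gamma_1)\,\beta_m$. ∎

**Lemma 5.6.**

1. *The 2-step problem has a solution if and only if there are $s$ and $w\le w'$ with $(s,w)\in\mathit{First}^{\uparrow}$ and $(s,w')\in\mathit{Last}^{\downarrow}$.*
2. *The 3-step problem has a solution if and only if there are $s,s'$ and a full protocol $p$ such that $\mathrm{ops}(p)$ leads from $s$ to $s'$, $(s,\mathrm{in}(p))\in\mathit{First}^{\uparrow}$ and $(s',\mathrm{out}(p))\in\mathit{Last}^{\downarrow}$. If so, one can choose $s,s'\in K$.*

*Proof.* A solution provides such data even without the closures.

For the converse in (2), Lemma 5.3 gives a full step from an idle configuration with code $u$ to a configuration $g$ with stack $s$ and $\mathrm{code}(g)\sqsubseteq\mathrm{in}(p)$. By Lemmas 5.3 and 5.2, the events of $p$ can be replayed from $g$ as a full step. It ends in a configuration $g'$ with stack $s'$ and $\mathrm{code}(g')\sqsubseteq\mathrm{out}(p)$.

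There is a code $w^+$ with $\mathrm{out}(p)\sqsubseteq w^+$ and $(s',w^+)\in\mathit{Last}$. Replay the corresponding step from $g'$. It ends in an idle configuration whose code is below an element of $T$, and hence lies in $T$. The protocols of these three steps form a solution.

The proof of (1) is the same without the middle step. ∎

### 5.5. Deadline Two

The two transducers of Lemma 5.5 read the stack content in opposite directions, so we cannot simply compose them. We cut both computations at a suitable point and then apply the regular Post embedding theorem.

**Theorem 5.7** (Chambart and Schnoebelen [9]). *Given morphisms $f,g:\Delta^*\to\Theta^*$ and a regular language $P\subseteq\Delta^*$, it is decidable whether $f(\sigma)\le g(\sigma)$ for some $\sigma\in P$.*

Taking for $P$ the accepting paths of a transducer, we can thus decide whether a rational relation contains a pair $(w,w')$ with $w\le w'$.

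**Lemma 5.8.** *Given rational relations $\rho_1,\rho_2\subseteq\Gamma^*\times\Theta^*$, it is decidable whether there are $s$ and $w\le w'$ with $(s,w)\in\rho_1$ and $(s^R,w')\in\rho_2$.*

*Proof.* Take transducers $M_1,M_2$ for the two relations in which each transition reads at most one letter in total. For a state $q_i$ of $M_i$, let $P_i$ be the relation given by the paths from an initial state to $q_i$. Let $S_i$ be given by the paths from $q_i$ to an accepting state.

We claim that a solution exists if and only if, for some $q_1$ and $q_2$, there are words with
$$\begin{aligned}(s_1,w_1)&\in P_1, & (s_2^R,w_1')&\in P_2, & w_1&\le w_1',\\ (s_2,w_2)&\in S_1, & (s_1^R,w_2')&\in S_2, & w_2&\le w_2'.\end{aligned}\tag{1}$$
Such words give the solution $s=s_1s_2$, $w=w_1w_2$, $w'=w_1'w_2'$.

Conversely, take a solution, two accepting paths, and an embedding of $w$ into $w'$. The embedding matches the transitions that read $w$ with transitions that read $w'$, and it preserves their order. So we can execute the two paths concurrently, taking matched transitions together and all others one at a time. At every moment, the part of $w$ already read embeds into the part of $w'$ already read. The same holds for the unread parts.

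The total number of letters read by the two paths on their first tapes grows from $0$ to $2|s|$, by at most one at a time. Stop when it equals $|s|$. If $M_1$ has then read $s_1$, where $s=s_1s_2$, then $M_2$ has read the first $|s_2|$ letters of $s^R$. These form $s_2^R$. Taking the current states as $q_1,q_2$ gives (1), and the claim is proved.

Fix $q_1$ and $q_2$. For a relation $S$, let $S^R$ be its reversal in both components. The conditions in (1) other than $w_1\le w_1'$ form a chain:
$$w_1\ \xrightarrow{\,P_1^{-1}\,}\ s_1\ \xrightarrow{\,S_2^R\,}\ (w_2')^R\ \xrightarrow{\,\ge\,}\ w_2^R\ \xrightarrow{\,(S_1^R)^{-1}\,}\ s_2^R\ \xrightarrow{\,P_2\,}\ w_1'.$$
All five relations are rational, and so is their composition. Thus (1) is solvable exactly if this composition contains a pair $(w_1,w_1')$ with $w_1\le w_1'$. This is decidable by Theorem 5.7. ∎

*Proof of Theorem 3.1(a).* The 1-step problem is decidable. By Lemmas 5.5, 5.6(1) and 5.8, so is the 2-step problem. Apply Lemma 5.4. ∎

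### 5.6. Deadline Three

*Proof of Theorem 3.1(b).* It remains to decide the 3-step problem for polynomial $K$. Compute non-empty words with $K\subseteq z_1^*\cdots z_k^*$. For $m\in\mathbb N^k$, write $z^m=z_1^{m_1}\cdots z_k^{m_k}$.

We construct a pushdown automaton that guesses four vectors $m,m',r,r'\in\mathbb N^k$ in the course of its computation.

1. It pushes $z^m$.
2. It guesses a full protocol $p$ letter by letter and executes $\mathrm{ops}(p)$ on its stack. At the same time it simulates the two transducers of Lemma 5.5 on
$$\big(z^{m'},\,\mathrm{in}(p)\big)\quad\text{and}\quad\big((z^{r'})^R,\,\mathrm{out}(p)\big).$$
It guesses their first tapes as they are read, and it requires both to accept. Since $\mathrm{in}$ and $\mathrm{out}$ are morphisms here, these simulations need only finite control.
3. It empties its stack and checks that the content was $z^r$.

Whenever the automaton handles a copy of $z_i$ in one of these four words, it outputs a letter that identifies the word and the index $i$. The output language is context-free. By Parikh's theorem, the set of tuples $(m,m',r,r')$ of successful computations is effectively semilinear. So we can decide whether it contains a tuple with $m=m'$ and $r=r'$.

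Such a tuple gives the data of Lemma 5.6(2), with $s=z^m$ and $s'=z^r$. Conversely, data with $s,s'\in K$ give such a tuple. Hence the 3-step problem is decidable, and Lemma 5.4 applies. ∎

## 6. The Verification Problem for Timed Counter Nets

*Proof of Theorem 3.2.* By Lemma 5.4, decidability follows once we decide the $n$-step problem for every $n$. We reduce it to reachability in a vector addition system with states, which is decidable [16].

By Lemma 5.3(1), the conditions on each single protocol $p_j$ are regular. For $j<n$, regard the automaton for $p_j$ as a transducer from $\mathrm{in}(p_j)$ to $\mathrm{out}(p_j)$. Regard the automaton for $p_n$ as an acceptor of $\mathrm{in}(p_n)$. The finite control is the usual product for the composition of these devices. It guesses $p_1,\dots,p_n$ in an interleaved way and ensures $\mathrm{out}(p_j)=\mathrm{in}(p_{j+1})$.

We use counter vectors $\mathbf c_1,\dots,\mathbf c_n$ and $\mathbf c_2',\dots,\mathbf c_n'$, all initially zero. A computation has three parts.

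1. For each $j\ge2$, it adds the same arbitrary vector to $\mathbf c_j$ and $\mathbf c_j'$.
2. It runs the product to acceptance, applying the operations of $p_j$ to $\mathbf c_j$. Protocols contain no emptiness tests.
3. For each $j\ge2$, it subtracts the same arbitrary vector from $\mathbf c_{j-1}$ and $\mathbf c_j'$.

All counters can be zero at the end exactly if each $p_j$ with $j\ge2$ started with the vector that $p_{j-1}$ produced, and $p_n$ ended with zero. Since $p_1$ starts with zero, this is the condition on the store in the $n$-step problem.

We turn to the complexity. Hardness for $\mathbf F_{\omega^\omega}$ holds already for the universality of one-clock timed automata [21].

For the upper bound, let $N_i$ be the size of the input plus the total size of $U$ after $i$ additions. The vector addition systems above have size elementary in $N_i$. By [15, Section 5], both the time to decide reachability and the length of a shortest witness have Ackermannian bounds. The new code can be read off a witness. So one fixed, strictly increasing Ackermannian function $f$ satisfies $N_{i+1}\le f(N_i)$ and bounds the time for an iteration.

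The added codes thus form an $f$-controlled bad sequence for the subword order on $\Theta^*$, where $p=|\Theta|$ is elementary in the input. By [22, Equation (37)], such a sequence with initial bound $N$ has length at most
$$h_{\omega^{\omega^{p-1}}}\big((p-1)N\big),$$
where $h(x)=x\cdot f(x)$ and $(h_\alpha)$ is the length hierarchy of $h$. Hence the problem lies in the class $\mathbf F_{\omega^\omega}$ relativised to $h$. As $h$ is Ackermannian, this class is $\mathbf F_{\omega^\omega}$ [21, Section 4]. ∎

*Proof of Theorem 3.1(c).* Let $K$ be slender. A stack content corresponds to a path of $H$, which meets at most one cycle by Fact 2.2. Call the first state of the path on that cycle its *entry*. Deleting all complete turns from the entry back to the entry leaves a simple path. We store this simple path in the location and the number of turns in a counter.

A push extends the simple path, unless it returns to the entry. In that case we cut the path back to the entry and increment the counter. A push without a corresponding transition in $H$ is disabled.

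A pop removes the last transition of the simple path, unless that path ends at the entry. There we have two options. We may test the counter for zero and remove the last transition. Or we may decrement the counter and append the cycle without its last transition. In each case the label of the removed transition must be the popped symbol.

No transition enters the initial state of $H$. So the stack is empty exactly if the stored path is empty, and this can be read from the location. Add a clock that is reset on every edge taken from an empty stack and must be at most $D$ on every other edge.

We obtain a timed one-counter automaton $\mathcal A'$ with $L(\mathcal A')=L_{K,D}(\mathcal A)$. Its counter is zero whenever the simulated stack is empty. So all its runs meet the deadline, and $L_D(\mathcal A')=L(\mathcal A')$. Theorem 3.2 applies. This completes the proof of Theorem 3.1. ∎

## 7. Conclusion and Open Problems

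Under a deadline, systems with unbounded stacks or counters can in many cases be verified against all one-clock timed automata and all MTL formulas over finite words. For counter nets, every finite deadline suffices. For an infinite regular stack discipline, the admissible integer deadlines are all finite ones, those up to 3, or those up to 2, according to the growth of the discipline.

All decidable cases are $\mathbf F_{\omega^\omega}$-hard, since they contain the problem without a store. We have proved a matching upper bound for counter nets with a finite deadline, and hence for case (c). We have not determined the exact complexity of cases (a) and (b). It would also be interesting to classify systems in which different stack symbols have different deadlines.

The positive results do not extend to infinite timed words with Büchi acceptance, where universality is undecidable already for one-clock timed automata [1].
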